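# Path-metrics, degrees, and quantization

Claude

*Autonomous unpublished manuscript*

## Abstract

The path-lifting $\Phi$ sends the parameters of a ReLU network to the vector of its path products. The $\ell^1$ distance between two such vectors is called the path-metric. This paper determines how large the image of $\Phi$ is for this metric. For every architecture of depth $D$ and every $\varepsilon\le 1/\ln(eD)$, its unit ball has covering number $(\Theta(1)/\varepsilon)^m\sqrt{\deg}$. Here $m$ and $\deg$ are the dimension and the algebraic degree of the image, and the constants are universal. The bound is attained by a rescaling-invariant quantizer that rounds the square roots of pruning scores. For arbitrary weight sharing, the square root can fail, and we prove a sharp bound that is linear in the degree.

## 1 Introduction

Many guarantees about neural networks rest on counting the networks that can be told apart at a given precision. Gonon et al. [2024a] give a way to do this that respects rescaling symmetries. For parameters $\theta,\theta'$ with the same signs, they prove that the realizations satisfy

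$$\|R_\theta(x)-R_{\theta'}(x)\|_1\le \max(\|x\|_\infty,1)\,\|\Phi(\theta)-\Phi(\theta')\|_1. \tag{1}$$

It is therefore enough to cover the image of $\Phi$. Their Theorem H.1 bounds the covering number of its unit ball by

$$\mathcal N(\varepsilon)\le 2^{\#\text{rescalings}}\left(\frac{24\max(D,d_{\rm out})}{\varepsilon}\right)^{m},\qquad m=\#\text{params}-\#\text{rescalings}. \tag{2}$$

This leaves two gaps:

- there is **no matching lower bound**, so (2) does not say which features of an architecture matter;
- it **only allows convolution-like weight sharing**, which excludes recurrent networks and tied layers.

General covering bounds for algebraic varieties [Zhang and Kileel, 2023] do not close these gaps, since they depend on the ambient dimension, which here is the number of paths. Recent sharp bounds for ReLU networks [Ou and Bölcskei, 2024, Deng et al., 2026] concern classes of functions rather than the path-metric. We ask: *which invariant of the architecture determines the size of the image of $\Phi$?*

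**The first contribution is a square-root law** (Theorem 3.1). For every architecture and every $\varepsilon\le1/\ln(eD)$,

$$\mathcal N(\varepsilon)=\left(\frac{\Theta(1)}{\varepsilon}\right)^m\sqrt{\deg}, \tag{3}$$

where $\deg$ is the degree of the variety parameterized by $\Phi$. The degree has been proposed as a capacity measure because it gives upper bounds on covering numbers [Marchetti et al., 2025]. Here it gives two-sided bounds, with exponent $1/2$. The same exponent relates the real and complex roots of random polynomial systems [Shub and Smale, 1993].

**The second contribution is an optimal quantizer** (Theorem 4.1). It rounds the square roots of the $\Phi$-costs, the scores that Gonon et al. [2024a] use for pruning.

**The third contribution is a bound for arbitrary weight sharing** (Theorem 5.1), which answers a question in Appendix G of Gonon et al. [2024a]. Under a homogeneity assumption, we also identify the invariant that replaces $\sqrt{\deg}$ (Theorem 5.2).

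**Plan.** Section 2 gives the definitions. Sections 3, 4 and 5 present the three contributions. Full proofs are in the appendices.

## 2 Model, path-lifting and degree

**Model.** We use the DAG networks of Gonon et al. [2024a,b], with ReLU, identity and max-pooling neurons. Every non-input neuron has a bias, and no neuron is both an input and an output. Until Section 5, all weights and biases are free parameters.

**Path-lifting.** A path $p\in\mathcal P$ starts at an input neuron or at a bias, and ends at an output neuron. The coordinate $\Phi_p(\theta)$ is the product of the parameters along $p$. It has at most $D$ factors. We study

$$\mathcal B:=\{\Phi(\theta):\theta\ge0,\ \|\Phi(\theta)\|_1\le1\},$$

and $\mathcal N(\varepsilon)$ is the least number of closed $\ell^1$-balls of radius $\varepsilon$, centered in $\mathcal B$, that cover $\mathcal B$. Other radii follow by scaling. Allowing arbitrary signs multiplies $\mathcal N(\varepsilon)$ by at most $2^{\#\text{params}}\le4^m$, which does not affect (3).

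**$\Phi$-costs.** The $\Phi$-cost of parameter $i$ is $f_i(\theta):=\sum_{p\ni i}|\Phi_p(\theta)|$. It equals $|\theta_i|$ times the derivative of $\|\Phi(\theta)\|_1$ with respect to $|\theta_i|$. This is the SynFlow score of Tanaka et al. [2020], so one forward pass and one backward pass give all the costs.

**Dimension and degree.** Write $\Phi_p(\theta)=\theta^{a_p}$. Let $\Lambda$ be the lattice generated by the exponent vectors $a_p$, and let $m$ be its rank. Set

$$\Delta:=\operatorname{conv}\big(\{0\}\cup\{a_p:p\in\mathcal P\}\big),\qquad \deg:=m!\operatorname{vol}(\Delta),$$

where a fundamental cell of $\Lambda$ has volume one. By Kushnirenko's theorem, $m$ and $\deg$ are the dimension and degree of the Zariski closure of the image of $\Phi$. Our proofs only use the definition by volume. Without weight sharing, $m$ is the number of parameters minus the number of hidden neurons.

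## 3 A square-root law for the covering numbers

**Theorem 3.1.** *There is a universal $c>0$ such that, for every architecture and every $0<\varepsilon\le1$,*

$$\left(\frac{c\,D^{-64\varepsilon}}{\varepsilon}\right)^m\sqrt{\deg}\ \le\ \mathcal N(\varepsilon)\ \le\ \left(\frac{540}{\varepsilon}\right)^m\sqrt{\deg}.$$

Call $\bar D:=\deg^{1/m}$ the *effective depth*. For $\varepsilon\le1/\ln(eD)$, the optimal number of bits per degree of freedom is thus

$$\log_2\frac1\varepsilon+\frac12\log_2\bar D+O(1).$$

The restriction on $\varepsilon$ is needed: on some architectures, a correction $D^{-\Theta(\varepsilon m)}$ does occur (Appendix D).

**Computing the effective depth.** A convex program gives $\bar D$ within a universal factor (Lemma A.1). Standard architectures have closed forms. Below, $\asymp$ hides universal factors.

**Proposition 3.2.** *We always have $1\le\bar D\le D$. Moreover:*

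1. *For a layered fully-connected network with widths $n_0,\dots,n_D$, put $m_\ell=n_\ell(n_{\ell-1}-1)$ for $1\le\ell<D$, and $m_D=n_Dn_{D-1}$. Then*
$$\bar D\asymp\exp\Big(\sum_{\ell=1}^D\frac{m_\ell}{m}\ln\frac m{m_\ell}\Big).$$
*In particular, $\bar D\asymp D^{1-1/W}$ if all widths equal $W\ge2$.*
2. *If all layers have the same width and each is fully connected to all earlier layers, then $\bar D\le e^4$.*

So the factor $d_{\rm out}$ in (2) is unnecessary. In a layered network, depth only counts to the extent that the parameters are spread over many layers. With dense skip connections, it does not count at all.

**Proof sketch of Theorem 3.1.** A point of $\mathcal B$ is the law of a Markov chain on the network, and its $\Phi$-costs form a flow $f\in\Delta$. Discard the largest incoming cost at each neuron, and let $\omega^*$ be the maximal product of the $m$ remaining costs. We show that $\Delta$ has volume about $\omega^*$.

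In a large part of $\Delta$, a path-metric ball extends by about $\varepsilon\sqrt{f_i/m}$ in each of $m$ suitable coordinates. Its volume is then about $(\varepsilon/\sqrt m)^m\sqrt{\omega^*}$. The ratio of the two volumes gives (3).

The main difficulty is the upper bound on the volume of a ball, because the path-metric does not dominate the Euclidean metric in these coordinates. We work near the analytic center of $\Delta$ and use a weak-type inequality for the likelihood-ratio martingale.

## 4 Rescaling-invariant quantization matching the lower bound

Let $\|\Phi(\theta)\|_1\le1$, with arbitrary signs. Add a dummy index, the *slack*, with cost $1-\|\Phi(\theta)\|_1$. The incoming weights and bias of each hidden neuron form a *group*. The parameters of all output neurons, together with the slack, form one more group.

**$\Phi$-quantization method.** Set $\delta=\varepsilon/\sqrt{12m}$.

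1. For each $i$, store the integer $n_i=\lfloor\sqrt{f_i(\theta)}/\delta\rfloor+1$. Also store the signs of the parameters.
2. Give $\hat\theta_i$ the stored sign (positive if $\theta_i=0$) and the magnitude $n_i^2/\sum_jn_j^2$, where $j$ ranges over the group of $i$.

**Theorem 4.1.** *For $0<\varepsilon\le1$, the output satisfies $\|\Phi(\hat\theta)\|_1\le1$ and $\|\Phi(\theta)-\Phi(\hat\theta)\|_1\le\varepsilon$. As $\theta$ varies, the vector $(n_i)$ takes at most $(540/\varepsilon)^m\sqrt{\deg}$ values.*

This gives the upper bound of Theorem 3.1. The method is invariant under rescaling because the costs are. By (1), it changes the output by at most $\varepsilon\max(\|x\|_\infty,1)$ at every input $x$.

## 5 Weight sharing and application to generalization

Now let each weight or bias be either frozen or equal to one of $s$ free parameters, in any pattern. Up to signs, the nonzero coordinates of the path-lifting are

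$$\Phi_p(\theta)=c_p\theta^{a_p},\qquad c_p>0,\quad a_p\in\mathbb N^s,\quad\|a_p\|_1\le D.$$

We define $\mathcal B$, $m$ and $\deg$ as before, and assume $m\ge1$. A ball of radius $r$ reduces to $\mathcal B$ by dividing every $c_p$ by $r$.

**Convolutions.** Theorem 3.1 still holds for circular convolutions. More generally, suppose the neurons form ordered blocks, each made only of inputs, only of hidden neurons or only of outputs. Suppose each non-input block owns one bias and a list of weights, each attached to an earlier block, and that every neuron of the block uses each of them exactly once.

Collapse each block to a vertex. A path of this multigraph that ends in an output block of size $b$ lifts to exactly $b$ paths of the network. Multiplying the parameters of that block by $b$ gives an isometry with an unshared multigraph, and our proofs allow parallel edges.

**Theorem 5.1.** *For every weight-sharing pattern and every $0<\varepsilon\le1$,*

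$$\mathcal N(\varepsilon)\le4\deg\cdot(47/\varepsilon)^m\le4\,(47D/\varepsilon)^m.$$

Call the pattern *homogeneous* if some linear form equals $1$ on every $a_p$. This holds, for instance, when the parameters of the output neurons are free and are not used elsewhere.

Identify $\Lambda$ with $\mathbb Z^m$. Positive parameters then give $\Phi_p(\lambda)=c_pe^{\langle\lambda,a_p\rangle}$ with $\lambda\in\mathbb R^m$. For independent standard exponential variables $U_p$, define

$$\tau:=\mathbb E\,\#\big\{\text{vertices of the polyhedron }\{\lambda:\Phi_p(\lambda)\le U_p\ \text{for all }p\}\big\}.$$

For a homogeneous pattern, $\tau$ is the expected number of maximal simplices in the regular triangulation of $\operatorname{conv}(a_p)$ with heights $\ln(U_p/c_p)$.

**Theorem 5.2.** *For every homogeneous pattern,*

$$\mathcal N(\varepsilon)\le4\tau\,(94/\varepsilon)^m\quad(0<\varepsilon\le1),\qquad \liminf_{\varepsilon\to0}\varepsilon^m\mathcal N(\varepsilon)\ge\frac{\tau}{(2\pi)^m}.$$

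*For all $m,D\ge2$, some homogeneous pattern has $\deg=(D-1)^{m-1}$ and $\tau\ge\deg/2$.*

So the square-root law fails under general sharing, and the exponent of $\deg$ in Theorem 5.1 cannot be lowered.

*Table 1: Bounds on $\varepsilon\,\mathcal N(\varepsilon)^{1/m}$, up to universal factors.*

| | Weight sharing | Upper bound | Matching lower bound |
|---|---|---|---|
| Gonon et al. [2024a] | none or convolutional | $\max(D,d_{\rm out})$ | none |
| Theorem 3.1 | none or convolutional | $\sqrt{\bar D}$ | every architecture, $\varepsilon\le1/\ln(eD)$ |
| Theorem 5.1 | arbitrary | $\bar D$ | some patterns, $\varepsilon\to0$ |
| Theorem 5.2 | homogeneous | $\tau^{1/m}$ | every pattern, $\varepsilon\to0$ |

**Corollary 5.3.** *Consider any weight-sharing pattern, a loss that is $L$-Lipschitz for the Euclidean norm, and $n$ iid samples whose inputs have $\ell^\infty$-norm at most $B$, with $B\ge1$. An estimator with values in $\{\|\Phi(\theta)\|_1\le r\}$ has expected generalization error at most $CLBr\sqrt{s\ln(2D)/n}$, with $C$ universal.*

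This replaces $\max(D,d_{\rm out})$ by $\sqrt{\ln(2D)}$ in Theorem 5.1 of Gonon et al. [2024a], and removes its restriction on weight sharing.

**A by-product.** Without weight sharing, Theorems 3.1 and 5.2 give $\tau=\Theta(1)^m\sqrt{\deg}$. For a chain of $n$ double edges, the polytope is the $n$-cube, and Appendix E gives a triangulation with at most $\pi^n\sqrt{n!}$ simplices. By Hadamard's determinant bound, this is optimal up to an exponential factor. The best earlier bound that we know of is $O(0.816^nn!)$ [Orden and Santos, 2003], though we make no claim of priority on this side remark.

**Limitations.** Our lower bounds concern the path-metric, and the set of realized functions may be smaller. The constants are not optimized and are far apart. All errors are relative to the path-norm, which is very large for trained ResNets [Gonon et al., 2024b].

## 6 Conclusion

Up to a constant number of bits per parameter, the metric entropy of the path-lifting is determined by its dimension and its degree. It is attained by rounding the square roots of the $\Phi$-costs. Under homogeneous weight sharing, $\tau$ takes the place of $\sqrt{\deg}$. In that case our lower bound is only asymptotic in $\varepsilon$, and its range of validity remains open.

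# Appendices

## A Flows, Markov chains and the degree

**The flow graph.** Merge the inputs into a source $\bullet$ and the outputs into a sink $o$. View each bias as an edge leaving $\bullet$, and add the slack as an edge $\bullet\to o$.

Let $I$ be the set of edges, and let $V$ consist of $o$ and the hidden neurons. The set $I_v$ of edges entering $v\in V$ is a group in the sense of Section 4. Its size $k_v$ is at least $2$.

For $z\in\mathbb R^I$ and $v\in V$, let $(\partial z)_v$ be the inflow minus the outflow at $v$. A *unit flow* is a vector $f\ge0$ with $\partial f=\mathbf 1_o$. We write $f_v$ for its inflow at $v$. Unit flows are the convex combinations of paths from $\bullet$ to $o$. Hence $\sum_if_i\le D$, and forgetting the slack identifies the unit flows with $\Delta$.

Forgetting the slack also identifies $\ker\partial\cap\mathbb Z^I$ with $\Lambda$. Indeed, take an integer vector conserved at the hidden neurons and add a large multiple of $\sum_pa_p$. The result is nonnegative, so it is a sum of paths.

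A *selection* $T$ consists of one edge $T(v)\in I_v$ for each $v\in V$. The map $z\mapsto(z_{I\setminus T},\partial z)$ is an integer map, and it is triangular with unit diagonal when $V$ is ordered backwards from $o$. So, for every $T$, the entries $z_{I\setminus T}$ are lattice coordinates on $\ker\partial$, and volumes may be computed in them. In particular, $m=|I|-|V|=\sum_v(k_v-1)$, which gives

$$|V|\le m,\qquad|I|\le2m,\qquad\#\{\text{selections}\}=\prod_vk_v\le2^m. \tag{4}$$

Averaging one path through each edge gives a unit flow $u$ with $u_i\ge1/(2m)$ for all $i$.

**Markov chains.** We use the Markov normalization of Barron and Klusowski [2019]. Let $P$ assign a probability vector to each $I_v$. Walking backwards from $o$ according to $P$ produces a random path with law $\mu(p)=\prod_{i\in p}P_i$. The probabilities $f_i=\mu(i\in p)$ form a unit flow with $f_i=f_vP_i$ for $i\in I_v$. Every positive unit flow arises from exactly one $P$.

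These laws are exactly the vectors $(\Phi(\theta),1-\|\Phi(\theta)\|_1)$ with $\Phi(\theta)\in\mathcal B$. In one direction, $P$ is itself a parameter vector.

In the other direction, give the slack the weight $1-\|\Phi(\theta)\|_1$. For a hidden neuron $v$, let $\gamma_v$ be the sum of the path products from $\bullet$ to $v$, and put $\gamma_\bullet=\gamma_o=1$. For an edge $i$ from $w$ to $v$, set $P_i=\theta_i\gamma_w/\gamma_v$. If $\gamma_v=0$, choose $P$ arbitrarily on $I_v$, since the walk never visits $v$. The products telescope, and $f_i$ is the $\Phi$-cost of $i$.

**The degree.** For $x\in\mathbb R_+^I$, set

$$\omega(x):=\min_T\prod_{i\notin T}x_i,\qquad\omega^*:=\max_{f\in\Delta}\omega(f).$$

The function $\omega$ is nondecreasing, homogeneous of degree $m$, and log-concave. Let $\Delta_T$ be the convex set of unit flows for which each $T(v)$ carries a largest flow in $I_v$. Estimating volumes by a maximal product is a known idea [Barvinok and Rudelson, 2021]. We need the following form.

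**Lemma A.1.**

1. *For a positive unit flow $f$, the set $Z_f:=\{z\in\ker\partial:|z_i|\le f_i\ \forall i\}$ has volume at least $2^{-m}\omega(f)$.*
2. *For each $T$, there are positive numbers $(x_i)_{i\notin T}$ such that*
$$\sum_{i\notin T}\frac{f_i}{x_i}\le m\ \text{ for all }f\in\Delta_T,\qquad\prod_{i\notin T}x_i\le\omega^*,\qquad\prod_{i\notin T}\Big(x_i+\frac1{2m}\Big)\le2^m\omega^*.$$
3. *We have $(2e)^{-m}m^m\omega^*\le\deg\le2^mm^m\omega^*$.*

*Proof.* (1) The box $\prod_i[-f_i,f_i]$ has volume $2^{|I|}\prod_if_i$, and $\partial$ maps it into $\prod_v[-2f_v,2f_v]$. By symmetry and the Brunn–Minkowski inequality, $Z_f$ is its largest fiber. Using $f_v\le k_v\max_{i\in I_v}f_i$ and (4),

$$\operatorname{vol}(Z_f)\ge2^{|I|-2|V|}\frac{\prod_if_i}{\prod_vf_v}\ge\frac{\omega(f)}{\prod_vk_v}\ge2^{-m}\omega(f).$$

(2) Let $x$ maximize $\prod_{i\notin T}f_i$ over $\Delta_T$. The maximum is positive, because the uniform choice of $P$ gives a positive flow in $\Delta_T$. The first inequality is the first-order optimality condition. The second holds because the product equals $\omega(x)$. The third product equals $\omega(x+\frac1{2m}\mathbf 1)\le\omega(x+u)\le2^m\omega^*$.

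(3) A maximizer $f$ of $\omega$ is positive, and $f+Z_f\subset\Delta$. Item 1 and $m!\ge(m/e)^m$ give the lower bound. By item 2, each $\Delta_T$ lies in a simplex of volume at most $m^m\omega^*/m!$. At most $2^m$ sets $\Delta_T$ cover $\Delta$. ∎

## B Proof of Theorem 4.1

We may assume $\theta\ge0$. Rounding probabilities on a square-root scale is classical in universal coding [Rissanen, 1996]. The main point here is the count of the codewords.

**The error.** Put $g_i=\delta^2n_i^2$ and $g_v=\sum_{i\in I_v}g_i$, so that $0\le\sqrt{g_i}-\sqrt{f_i}\le\delta$. The output is the Markov chain $\hat P_i=g_i/g_v$, so its path-norm is at most one. Since $f_v\ln(g_v/f_v)\le g_v-f_v$,

$$\mathrm{KL}(\mu\|\hat\mu)=\sum_if_i\ln\frac{f_i}{g_i}+\sum_vf_v\ln\frac{g_v}{f_v}\le\sum_i\Big(f_i\ln\frac{f_i}{g_i}+g_i-f_i\Big).$$

Let $t=\sqrt{f_i/g_i}\le1$. By $\ln t\le t-1$, the $i$-th term is at most $g_i(1-t)^2(1+2t)\le3\delta^2$. So $\mathrm{KL}(\mu\|\hat\mu)\le6m\delta^2$. Pinsker's inequality gives $\|\mu-\hat\mu\|_1\le\sqrt{12m}\,\delta=\varepsilon$.

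**The integers outside a selection.** Fix $T$, consider the flows in $\Delta_T$, and take $x$ from Lemma A.1. Then $\sum_{i\notin T}(n_i-1)^2\delta^2/x_i\le m$. The number of possible vectors $(n_i)_{i\notin T}$ is therefore at most

$$e^m\prod_{i\notin T}\sum_{j\ge0}e^{-j^2\delta^2/x_i}\le e^m\prod_{i\notin T}\Big(1+\frac{\sqrt{12mx_i}}{\varepsilon}\Big)\le\Big(\frac{e\sqrt{28}}\varepsilon\Big)^m\sqrt{m^m\omega^*}.$$

The last step uses $1+\sqrt{12mx_i}\le\sqrt{14}\sqrt{1/2+mx_i}$ and Lemma A.1(2).

**The integers in the selection.** Reveal the remaining integers backwards from $o$. Let $j=T(v)$, and let $l_v$ be the number of edges leaving $v$. When we reach $v$, the integer $n_i$ is known for every other edge $i$ incident to $v$.

Let $f,f'\in\Delta_T$ agree with these known integers. For each such edge,

$$|f_i-f_i'|\le\delta\big(\sqrt{f_i}+\sqrt{f_i'}\big).$$

Also $f_i\le f_j$ if $i$ enters $v$, and $f_i\le k_vf_j$ if $i$ leaves $v$. The same holds for $f'$. Since $\partial(f-f')=0$, it follows that

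$$|f_j-f_j'|\le\delta\,(k_v-1+l_vk_v)\Big(\sqrt{f_j}+\sqrt{f_j'}\Big).$$

So $\sqrt{f_j}/\delta$ ranges over an interval of length at most $k_v-1+l_vk_v$, and $n_j$ takes at most $k_v(l_v+1)$ values. By (4), $\prod_vk_v(l_v+1)\le2^m2^{|I|}\le8^m$.

Summing over $T$ and using Lemma A.1(3), the number of codewords is at most

$$\big(16\,e\sqrt{28}\sqrt{2e}/\varepsilon\big)^m\sqrt{\deg}\le(540/\varepsilon)^m\sqrt{\deg}.\qquad∎$$

## C Proof of the lower bound in Theorem 3.1

We use the weak-type inequality of Burkholder [1973]. If $(M_j)_{j\le D}$ is a martingale with constant initial value and $S^2=\sum_j(M_j-M_{j-1})^2$, then $t\,\mathbb P(S>t)\le3\,\mathbb E|M_D-M_0|$ for all $t>0$.

**Step 1: a large region of flows.** Let $f^*$ maximize $\omega$ over the unit flows, and let $f^a$ maximize $\sum_{i\in I}\ln f_i$. First-order optimality gives $\sum_{i\in p}1/f_i^a\le|I|\le2m$ for every path $p$. Put

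$$\bar f=\tfrac12(f^*+f^a),\qquad Q=\bar f+\tfrac12Z_{\bar f}.$$

By Lemma A.1(1), $\operatorname{vol}(Q)\ge8^{-m}\omega^*$. Every $f\in Q$ is a unit flow lying between $\bar f/2$ and $3\bar f/2$. Hence, for all $f,f'\in Q$,

$$\frac13\le\frac{f_i'}{f_i}\le3,\qquad\sum_{i\in p}\frac1{f_i}\le8m. \tag{5}$$

Fix $f\in Q$, with transitions $P$ and law $\mu$, and fix $T$ with $f\in\Delta_T$. For $\eta>0$, we bound the volume of

$$Q_\eta:=\{f'\in Q:\|\mu'-\mu\|_1\le\eta\}.$$

For $f'\in Q_\eta$, set $\xi_i=P_i'/P_i-1$ and $y_i=\sqrt{f_i}\,\xi_i$. By (5), $-1\le\xi_i\le8$.

**Step 2: most coordinates $y_i$ are small.** Draw $p\sim\mu$ backwards from $o$. Let $M_j$ be the product of $1+\xi_i$ over its first $j$ edges, kept constant after the path ends. This is a martingale with $M_0=1$ and $M_D=\mu'(p)/\mu(p)$, so $\mathbb E|M_D-1|\le\eta$. Burkholder's inequality gives

$$\mathbb E\sqrt S\le\int_0^\infty\min(1,3\eta/t^2)\,dt=2\sqrt{3\eta}.$$

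Let $A=\{\min_jM_j\ge1/2\}$. Doob's maximal inequality gives $\mu(A^c)\le2\eta$. On $A$, we have $\sum_{i\in p}\xi_i^2\le4S^2$.

Let $J$ be the set of edges $i\notin T$ such that $\mu(A^c\cap\{i\in p\})>f_i/2$. By (5),

$$|J|\le2\,\mathbb E\Big[\mathbf 1_{A^c}\sum_{i\in p}\frac1{f_i}\Big]\le32\eta m. \tag{6}$$

The other edges outside $T$ satisfy $\mu(A\cap\{i\in p\})\ge f_i/2$. Hölder's inequality along $p$, together with (5), gives

$$\begin{aligned}\sum_{i\notin T\cup J}|y_i|^{1/2}&\le2\,\mathbb E\Big[\mathbf 1_A\sum_{i\in p}f_i^{-3/4}|\xi_i|^{1/2}\Big]\\&\le2(8m)^{3/4}\,\mathbb E\sqrt{2S}\le47\,m^{3/4}\sqrt\eta.\end{aligned}$$

With $\sigma=47^2\eta/\sqrt m$, this reads

$$\sum_{i\notin T\cup J}|y_i/\sigma|^{1/2}\le m. \tag{7}$$

**Step 3: volume in the coordinates $y$.** Fix a set $J\subset I\setminus T$ whose size $b$ satisfies (6). For $i\in J$, the coordinate $y_i$ lies in a fixed interval of length $9\sqrt{f_i}$. Also $\int_{\mathbb R}e^{-|y/\sigma|^{1/2}}dy=4\sigma$. By (7), the vectors $(y_i)_{i\notin T}$ associated with this $J$ occupy a volume of at most

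$$(4e\sigma)^m\prod_{i\in J}\frac{9\sqrt{f_i}}{4\sigma}.$$

If $b\ge1$, each factor of the product is at most $\sqrt{mf_i}/(32\eta)\le(m/b)\sqrt{mf_i}$. Since $\sum_if_i\le D$, the AM–GM inequality bounds the product by

$$(m/b)^{3b/2}D^{b/2}\le e^{3m/(2e)}D^{16\eta m}\le2^mD^{16\eta m}.$$

The final bound also holds for $b=0$. There are at most $2^m$ sets $J$, so the total volume is at most $(16e\sigma)^mD^{16\eta m}$.

**Step 4: back to flows.** The vector $(y_i)_{i\notin T}$ determines $P'$, and hence $f'$. For $i\in I_v\setminus T$,

$$f_i'=f_v'\,P_i\,\big(1+y_i/\sqrt{f_i}\big),$$

and $f_v'$ only depends on the transitions at vertices that come after $v$. The Jacobian of $y\mapsto(f_i')_{i\notin T}$ is therefore triangular. On the preimage of $Q$, its diagonal entries are $\sqrt{f_i}\,f_v'/f_v\le3\sqrt{f_i}$. Its determinant is thus at most $3^m\sqrt{\omega(f)}\le3^m\sqrt{\omega^*}$, and

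$$\operatorname{vol}(Q_\eta)\le\big(3\cdot10^5\,\eta/\sqrt m\big)^m\sqrt{\omega^*}\,D^{16\eta m}.$$

**Step 5: conclusion.** Adding the slack coordinate at most doubles $\ell^1$ distances. So the flows of $Q$ whose path-liftings lie in a given $\varepsilon$-ball are contained in a set $Q_{4\varepsilon}$, centered at any one of them. Comparing volumes,

$$\mathcal N(\varepsilon)\ge(10^7\varepsilon)^{-m}D^{-64\varepsilon m}\sqrt{m^m\omega^*}.$$

Lemma A.1(3) gives the claim with $c=5\cdot10^{-8}$. ∎

## D The effective depth

**Proof of Proposition 3.2.** A full-dimensional lattice polytope has $\deg\ge1$. For the upper bound, choose $m$ coordinates on which the projection of $\Lambda$ is injective. The image of $\Lambda$ is a sublattice of $\mathbb Z^m$, and the image of $\Delta$ lies in $\{x\ge0:\|x\|_1\le D\}$. Hence $\deg\le D^m$. This argument also applies under weight sharing.

*Layered networks.* Let $h$ be the sum in the statement, and let $m_0$ be the number of biases, so that $m=\sum_{\ell\ge0}m_\ell$. Let $T$ select the slack and one weight at each hidden neuron. A path uses at most one bias and at most one weight per layer. So $\Delta$ lies in a product of simplices, and

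$$\deg\le\frac{m!}{\prod_{\ell\ge0}m_\ell!}\le(m/m_0)^{m_0}e^{mh}\le e^{m/e}e^{mh}.$$

Conversely, average three unit flows: the uniform flow on input-to-output paths, the flow $u$, and the slack path. The result is at least $1/(3n_\ell n_{\ell-1})$ on the weights of layer $\ell$, at least $1/(6m)$ on the biases, and at least $1/3$ on the slack.

For this vector of lower bounds, $T$ selects a largest entry in each group. Moreover, $n_\ell n_{\ell-1}\le2m_\ell$ whenever $m_\ell>0$. Hence $m^m\omega^*\ge6^{-m}e^{mh}$, and Lemma A.1(3) gives $\bar D\asymp e^h$.

If all widths equal $W\ge2$, then $D\le m/m_\ell\le3D$ for $\ell\ge1$, and $\sum_{\ell\ge1}m_\ell/m=1-1/W+O(1/D)$. So $e^h\asymp D^{1-1/W}$.

*Dense networks.* Let $W$ be the width. Give a weight from layer $j$ to layer $\ell$ the span $\ell-j$, and a bias of layer $\ell$ the span $\ell$. Every path has total span $D$, and at most $2W^2D$ parameters have any given span. For a selection $T$ containing the slack,

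$$\deg\le\prod_{i\notin T}\frac D{\operatorname{span}(i)}\le\Big(\frac{D^D}{D!}\Big)^{2W^2D}\le e^{2W^2D^2}.$$

Since $m\ge W^2D^2/2$, we get $\bar D\le e^4$. ∎

**The correction in Theorem 3.1 is needed.** Take $K$ disjoint copies of a layered network of depth and width $D\ge2$, with $\varepsilon K/2$ an integer. The degree is the integral of $e^{-\text{total flow}}$ over the cone generated by $\Delta$, so it is multiplicative over the copies.

Deleting the $\varepsilon K/2$ copies of smallest path-norm costs at most $\varepsilon/2$. Applying the upper bound to the remaining copies gives

$$\mathcal N(\varepsilon)\le2^K(1080/\varepsilon)^m\sqrt{\deg}\ \bar D^{-\varepsilon m/4},\qquad\text{with }\bar D\asymp D.$$

## E Proofs for Section 5

### A packing lemma

We adapt the proof of the shallow packing lemma [Haussler, 1995, Mustafa, 2016]. It uses the following result of Haussler [1995]. If $S$ is a random member of a family of subsets of a finite set $X$, and the family has VC dimension at most $m$, then

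$$\sum_{x\in X}\mathbb E\operatorname{Var}\big(\mathbf 1_S(x)\mid S\setminus\{x\}\big)\le m. \tag{8}$$

Associate with $\lambda$ the set $S_\lambda=\{(p,t):0<t\le\Phi_p(\lambda)\}\subset\mathcal P\times(0,\infty)$. Its measure is the path-norm, and the measure of $S_\lambda\triangle S_{\lambda'}$ is the path-metric. Observe that

$$(p,t)\in S_\lambda\setminus S_{\lambda'}\ \Longrightarrow\ \langle\lambda-\lambda',a_p\rangle>0. \tag{9}$$

Any $m+1$ points $(p_j,t_j)$ satisfy a nontrivial relation $\sum_j\alpha_ja_{p_j}=0$. By (9), the subset $\{j:\alpha_j>0\}$ and its complement cannot both be cut out by sets $S_\lambda$. So the family has VC dimension at most $m$.

Put $k=4m/\varepsilon$ and $K=\lfloor4k\rfloor$. Then

$$\binom{K+m}m\le(17e/\varepsilon)^m\le(47/\varepsilon)^m. \tag{10}$$

Take $N$ points of $\mathcal B$ at pairwise distances greater than $\varepsilon$. A maximal such family is an $\varepsilon$-cover, so it suffices to bound $N$. After a small perturbation, the points come from positive parameters, remain separated, and have path-norm less than $(K+1)/(4k)$.

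Let $X$ be a Poisson process of intensity $k$ on $\mathcal P\times(0,\infty)$. The intersections of $X$ with the $N$ sets $S_\lambda$ are called *traces*.

**Lemma E.1.** *The expected number of distinct traces of size at most $K$ is at least $N/4$.*

*Proof.* Let $S$ be uniform among the $N$ sets, independently of $X$, and let $N_X$ be the number of distinct traces. Only finitely many points of $X$ lie in the union of the sets. By (8) and the Mecke formula,

$$m\ge k\,\mathbb E\int\operatorname{Var}\big(\mathbf 1_S(x)\mid X,\ S\cap X\big)\,dx.$$

Suppose that $b$ sets share the observed trace. The integral is then half the mean distance between two independent uniform choices among them, so it is at least $\frac\varepsilon2(1-1/b)$. Averaging gives $m\ge2m(1-\mathbb EN_X/N)$, that is, $\mathbb EN_X\ge N/2$.

By Markov's inequality, each set has a trace of size greater than $K$ with probability at most $1/4$. ∎

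### Proof of Theorem 5.1

Following Chow [1961], map a trace to the sum of the vectors $a_p$ over its points. This map is injective. Indeed, if the traces of $\lambda$ and $\lambda'$ differ, then by (9) the difference of their sums has positive inner product with $\lambda-\lambda'$.

Traces of size at most $K$ are mapped into $K\Delta\cap\Lambda$. By Ehrhart's theorem and Stanley [1980],

$$|K\Delta\cap\Lambda|=\sum_{j=0}^mh_j\binom{K+m-j}m,\qquad\text{where }h_j\ge0\text{ and }\sum_jh_j=\deg.$$

Lemma E.1 and (10) give $N\le4\deg\cdot(47/\varepsilon)^m$. The inequality $\deg\le D^m$ was proved in Appendix D. ∎

### Proof of Theorem 5.2

**A formula for $\tau$.** For a set $J$ of $m$ paths, let $a_J$ be the matrix of their exponent vectors. Define

$$\rho(\lambda)=\sum_{|J|=m}|\det a_J|\prod_{p\in J}\Phi_p(\lambda),\qquad d\nu=\rho(\lambda)\,d\lambda.$$

If $\det a_J\ne0$, the solution $\lambda$ of the equations $\Phi_p(\lambda)=U_p$, $p\in J$, has density $|\det a_J|\prod_{p\in J}\Phi_pe^{-\Phi_p}$. Given this solution, the other constraints hold with probability $\prod_{p\notin J}e^{-\Phi_p}$. Almost surely, each vertex comes from exactly one $J$.

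By homogeneity, $\nu(\|\Phi\|_1\le t)$ is proportional to $t^m$. Therefore

$$\tau=\int e^{-\|\Phi\|_1}d\nu=m!\ \nu(\|\Phi\|_1\le1). \tag{11}$$

**Upper bound.** We count shallow vertices, as in Clarkson and Shor [1989]. Each $(p,t)\in X$ defines the hyperplane $\{\lambda:\Phi_p(\lambda)=t\}$. Almost surely, this arrangement is locally finite, avoids our $N$ points, and has exactly $m$ hyperplanes through each vertex.

Distinct traces come from distinct cells. Each cell is a polyhedron on which every $\langle\cdot,a_p\rangle$ is bounded above. It therefore contains no line, and its closure has a vertex. Each vertex is adjacent to $2^m$ cells.

The *level* of a vertex $\lambda$ is the number of points $(p,t)\in X$ with $t<\Phi_p(\lambda)$. It is at most the size of the trace of any adjacent cell. By the multivariate Mecke formula and (11), the expected number of vertices of level at most $K$ is

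$$k^m\!\int\mathbb P\big(\mathrm{Poisson}(k\|\Phi\|_1)\le K\big)\,d\nu=\frac{\tau}{(m-1)!}\sum_{j=0}^K\int_0^\infty\frac{t^{m+j-1}e^{-t}}{j!}\,dt=\tau\binom{K+m}m.$$

Lemma E.1 and (10) give $N\le4\tau(94/\varepsilon)^m$.

**Lower bound.** Fix a compact set $F\subset\{\lambda:\|\Phi(\lambda)\|_1\le1\}$. For $\lambda\in F$, the zonotope $Z=\sum_p\Phi_p(\lambda)[-a_p,a_p]$ has volume $2^m\rho(\lambda)$. Its polar is

$$Z^\circ=\Big\{h:\sum_p\Phi_p(\lambda)\,|\langle h,a_p\rangle|\le1\Big\}.$$

Suppose $\|\Phi(\lambda+h)-\Phi(\lambda)\|_1\le2\varepsilon$. As $\varepsilon\to0$, every $\langle h,a_p\rangle$ is then $O(\varepsilon)$, uniformly in $\lambda\in F$. Hence $h\in(2+o(1))\varepsilon Z^\circ$ and $\rho(\lambda+h)=(1+o(1))\rho(\lambda)$.

So the part of $F$ mapped into any one $\varepsilon$-ball has $\nu$-measure at most

$$(1+o(1))\,\varepsilon^m\operatorname{vol}(Z)\operatorname{vol}(Z^\circ)\le(1+o(1))\frac{(\pi\varepsilon)^m}{\Gamma(m/2+1)^2}\le(1+o(1))\frac{(2\pi\varepsilon)^m}{m!},$$

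by the Blaschke–Santaló inequality. Thus $\liminf\varepsilon^m\mathcal N(\varepsilon)\ge m!\,\nu(F)/(2\pi)^m$. Let $F$ increase to the whole set and use (11).

**Sharpness.** Take the exponents $(1,a)$ with $a\in\mathbb N^{m-1}$ and $\|a\|_1\le D-1$. They are the lattice points of a dilated standard simplex, so $\deg=(D-1)^{m-1}$. Such a simplex has a regular unimodular triangulation [Haase et al., 2021]. This triangulation has $\deg$ maximal simplices, and we may assume that it is induced by integer heights $h(a)\le0$.

For an integer $M\ge2$, build a bias-free network with $M^{-h(a)}$ disjoint chains for each exponent $(1,a)$, each chain carrying the corresponding monomial. Among the copies of $(1,a)$, only the least random height matters. It has the law of $h(a)\ln M+\ln U$, with $U$ standard exponential.

After division by $\ln M$, these heights converge to $h$ in probability as $M\to\infty$. Small perturbations of $h$ induce the same triangulation. Hence $\tau\ge\deg/2$ for $M$ large. ∎

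### Proof of Corollary 5.3

Theorem G.1 of Gonon et al. [2024a], a form of Dudley's inequality, bounds the expected generalization error by

$$\frac{24\sqrt2L}n\,\mathbb E\int_0^\infty\sqrt{\ln N(t)}\,dt.$$

Here $N(t)$ is the covering number of the parameter set for the pseudo-metric $\big(\sum_j\|R_\theta(x_j)-R_{\theta'}(x_j)\|_2^2\big)^{1/2}$.

By (1), the diameter of this set is at most $2Br\sqrt n$. Applying (1) and Theorem 5.1 in each of the $2^s$ orthants gives $N(\varepsilon Br\sqrt n)\le2^{s+2}(47D/\varepsilon)^s$ for $\varepsilon\le1$. Integrating proves the claim. ∎

### The cube

Take $a_p=(1,p)$ for $p\in\{0,1\}^n$, and $c_p=1$. Put $t=\|\Phi(\lambda)\|_1$ and $q_j=1/(1+e^{-\lambda_j})$ for $1\le j\le n$. The Cauchy–Binet formula gives

$$\sum_J(\det a_J)^2\prod_{p\in J}\Phi_p=t^{n+1}\prod_jq_j(1-q_j).$$

Also $\sum_J\prod_{p\in J}\Phi_p\le t^{n+1}/(n+1)!$. By Cauchy–Schwarz,

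$$\rho\le\frac{t^{n+1}}{\sqrt{(n+1)!}}\prod_j\sqrt{q_j(1-q_j)}.$$

Since $d\lambda=\frac{dt}t\prod_j\frac{dq_j}{q_j(1-q_j)}$, formula (11) yields $\tau\le\pi^nn!/\sqrt{(n+1)!}\le\pi^n\sqrt{n!}$. Some realization of the random triangulation has at most $\tau$ maximal simplices. ∎
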